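\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\setlist[enumerate]{label=(\roman*),font=\upshape}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Dimension-Free Over-Relaxation Threshold of the\\
Separable Anisotropic Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
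\maketitle

\begin{abstract}
Laude and Patrinos showed that, for a coercive maximal monotone operator and a
relaxation parameter $\lambda\in(0,1]$, the anisotropic \emph{Proximal Point
Algorithm} (PPA) has bounded iterates whose limit points are zeros. The Euclidean
method allows every $\lambda\in(0,2)$. In this paper we determine how much of this
interval survives for a separable prox-function $\sum_i h(x_i)$. For every
nonquadratic, differentiable, strictly convex and super-coercive $h:\bR\to\bR$
minimized at $0$, the guarantee holds in all dimensions if and only if
$\lambda\le1+\alpha(h)$, where $\alpha(h)$ is the symmetry coefficient of the Bregman
distance of $h$. For $1+\alpha(h)<\lambda<2$, in a sufficiently large dimension, the
relaxed anisotropic proximal augmented Lagrangian method fails from an open set of
initial points, both on a linear program and on a smooth strongly convex program. For
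$h=\cosh-1$ no over-relaxation is admissible, already in the plane. For
$h=\frac1p|\cdot|^p$, $p\ne2$, the least dimension of a counterexample lies between two
positive powers of $1/(\lambda-1-\alpha(h))$, up to constants. The threshold also
yields the exact parameter range for coercive relatively cohypomonotone inclusions with
modulus less than one.
\end{abstract}

\section{Introduction}
\subsection{Motivation and prior work}
This paper concerns the largest relaxation parameter that can be used in the
anisotropic PPA of Laude and Patrinos \cite{LP}. To find a zero of a maximal monotone
operator $T$, that method iterates
\begin{equation}\label{eq:intro}
x^{k+1}=(1-\lambda)x^k+\lambda(\id+\nabla\phi^*\circ T)^{-1}(x^k),
\end{equation}
where $\phi$ is a Legendre function, called the prox-function. Luque \cite{Luque}
analyzed such iterations for preconditioners that preserve directions. Separable
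prox-functions, such as $\frac1p\|\cdot\|_p^p$ with $p\neq2$ or $\sum_i\cosh(x_i)$, do
not have this property. They are covered by \cite[Theorem 4.19 and Corollary 4.20]{LP},
where subsequential convergence is derived from a descent property of the dual iterates.

Those results require $\lambda\le1$, whereas the Euclidean PPA converges for every
$\lambda<2$ \cite{EB}. The difference also limits the nonmonotone problems that can be
solved. For a $\rho$-cohypomonotone operator the Euclidean method allows
$\lambda<2(1-\rho)$ \cite{CP,EPLP}. For the relative notion of \cite{OI}, the reduction
in \cite[Section 3]{LP} gives $\lambda\le1-\rho$. In particular it says nothing about
the unrelaxed method once $\rho>0$.

There is reason to hope for the full interval $(0,2)$. It is available for isotropic
$\phi$, and for convex minimization with even $\phi$; see Remark~\ref{rem:two}. We show
that for separable $\phi$ and general monotone $T$ the answer is different. It is
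governed by the symmetry coefficient
\begin{equation}\label{eq:alpha}
\alpha(h):=\inf_{x\ne y}\frac{D_h(x,y)}{D_h(y,x)}\in[0,1]
\end{equation}
of the Bregman distance $D_h$. Bauschke, Bolte and Teboulle \cite{BBT} introduced this
quantity to obtain a sufficient step-size condition for the Bregman gradient method. Its
value for powers of norms is studied in \cite{Kin,NG}. For the Bregman gradient method,
the performance estimation computations in \cite{DTAB} indicate that long steps fail
when the kernel is chosen adversarially along with the objective. Our question is about
a different algorithm, and the kernel is prescribed. We are not aware of an earlier
result that identifies the admissible over-relaxation in \eqref{eq:intro} for
nonquadratic separable prox-functions.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, applies to every nonquadratic scalar kernel $h$
that satisfies the standing assumptions of \cite{LP}. It states that the convergence
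guarantee of \cite{LP} for coercive operators holds for $\phi(x)=\sum_{i=1}^nh(x_i)$ and
all $n$ precisely when
\[
0<\lambda\le1+\alpha(h).
\]
For $h=\frac1p|\cdot|^p$ the threshold is about $1.435$ if $p=3$, equals $3-\sqrt3$ if
$p=4$, and is $1+(1+o(1))/(2p)$ as $p\to\infty$, by the values of $\alpha$ in
\cite{BBT,NG}. For the hyperbolic and exponential kernels proposed in \cite{LP} it equals
$1$, so the range given there cannot be enlarged at all.

Sufficiency for $\lambda<1+\alpha(h)$ is a short combination of the dual descent
argument of \cite{LP} with the way $\alpha$ is used in \cite{BBT}. The work lies in the
endpoint and in the converse. The descent argument uses monotonicity only between
consecutive iterates, while a counterexample must respect it between all pairs. We
construct periodic orbits that do so for every $\lambda\in(1+\alpha(h),2)$. We then
realize them as robust failures of the relaxed proximal \emph{Augmented Lagrangian
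Method} (ALM) on linear programs and on smooth strongly convex programs.

The dimension of these examples grows as $\lambda$ approaches the threshold. For
$\frac1p\|\cdot\|_p^p$ with $p\ne2$ we prove that this is unavoidable, and that the
necessary growth is polynomial.

\subsection{Standing assumptions and notation}
Euclidean spaces are identified with their duals, and $\|\cdot\|$ is the Euclidean norm.
A \emph{prox-function} on such a space $X$ is a differentiable, strictly convex and
super-coercive $\phi:X\to\bR$ with $\nabla\phi(0)=0$, normalized by $\phi(0)=0$. Its
conjugate $\phi^*$ is again a prox-function, and $\nabla\phi$ and $\nabla\phi^*$ are
mutually inverse homeomorphisms. A \emph{kernel} is a prox-function $h$ on $\bR^d$. It is
\emph{scalar} if $d=1$. We write
\[
\phi_n(x):=\sum_{i=1}^nh(x_i),\qquad x\in(\bR^d)^n.
\]
Kernels need not be even or twice differentiable.

The Bregman distance is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. It is
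additive over blocks and satisfies $D_{h^*}(\nabla h(x),\nabla h(y))=D_h(y,x)$. Hence
$\alpha(\phi_n)=\alpha(h)=\alpha(h^*)$. Moreover, $\alpha(h)=1$ if and only if $h$ is
quadratic. Indeed, symmetry of $D_h$ means that
$2h(x)-2h(y)=\langle\nabla h(x)+\nabla h(y),x-y\rangle$. Taking $y=0$ and substituting
back gives $\langle\nabla h(x),y\rangle=\langle\nabla h(y),x\rangle$, so $\nabla h$ is
linear.

An operator $T:X\rightrightarrows X$ is \emph{coercive} if
$\inf\{\|v\|:v\in T(x)\}\to\infty$ as $\|x\|\to\infty$, where $\inf\emptyset=\infty$. We
use three standard facts about maximal monotone operators \cite[Chapters 20, 21, 25]{BC}.
Adding a continuous monotone map defined on all of $X$ preserves maximality. A coercive
maximal monotone operator is surjective, and thus has a zero. A single-valued maximal
monotone operator with domain $X$ is continuous.

\subsection{Paper organization}
Section~\ref{sec:alg} states the main theorem and its consequence for cohypomonotone
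inclusions. Section~\ref{sec:conv} proves convergence up to and including the threshold.
Section~\ref{sec:cycles} constructs periodic orbits beyond it, and Section~\ref{sec:alm}
realizes them in the proximal ALM, which completes the proof of the main theorem.
Section~\ref{sec:dim} treats the dependence on the dimension, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Anisotropic Proximal Point Algorithm with over-relaxation}\label{sec:alg}
Let $T$ be maximal monotone and $\lambda>0$. We write \eqref{eq:intro} as
\begin{equation}\label{eq:alg}
v^k\in T(z^k),\qquad y^k=\nabla\phi^*(v^k),\qquad z^k=x^k-y^k,\qquad
x^{k+1}=x^k-\lambda y^k.
\end{equation}
The operator $\nabla\phi^*+T^{-1}$ is maximal monotone and strictly monotone. It is
coercive because $\phi^*$ is super-coercive. Therefore
$V:=(\nabla\phi^*+T^{-1})^{-1}$ is a continuous map on $X$. We have $v^k=V(x^k)$, and
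$V(x)=0$ if and only if $x\in\zer T$. In particular \eqref{eq:alg} is well defined and
$x^{k+1}$ depends continuously on $x^k$.

\begin{definition}[admissible relaxation]
A number $\lambda>0$ is \emph{admissible} for $\phi$ if, for every coercive maximal
monotone $T$ and every $x^0$, the sequence $\{x^k\}$ generated by \eqref{eq:alg} is
bounded and has all its limit points in $\zer T$.
\end{definition}

By \cite{LP}, every $\lambda\in(0,1]$ is admissible. No $\lambda\ge2$ is admissible,
since for the normal cone operator $T=N_{\{0\}}$ one has $x^k=(1-\lambda)^kx^0$.

\begin{theorem}[over-relaxation threshold]\label{thm:main}
Let $h$ be a kernel on $\bR^d$. Then the following hold:
\begin{enumerate}
\item Every $\lambda\in(0,1+\alpha(h))$ is admissible for $\phi_n$ for all $n$.
\item If $\lambda>1+\alpha(h)$, then $\lambda$ is not admissible for $\phi_n$ once $n$ is
sufficiently large.
\item If $h$ is scalar and not quadratic, then $\lambda=1+\alpha(h)$ is admissible for
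$\phi_n$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{remark}[two settings in which $(0,2)$ is available]\label{rem:two}
If $\phi$ is a function of $\|x\|$, then $z^k$ is the Euclidean projection of $x^k$ onto
a half-space containing $\zer T$ \cite[Proposition 4.1 and Lemma 4.3]{LP}. Thus
$\|x^{k+1}-x^\star\|^2\le\|x^k-x^\star\|^2-\lambda(2-\lambda)\|y^k\|^2$ for
$x^\star\in\zer T$, and every $\lambda\in(0,2)$ is admissible, however small
$\alpha(\phi)$ is. If $T=\partial f$ and $\phi$ is even, the envelope
$e(x)=\inf_z\{f(z)+\phi(x-z)\}$, used as a merit function in \cite{OBLP}, satisfies
\[
e(x^{k+1})\le f(z^k)+\phi((1-\lambda)y^k)\le e(x^k)-(1-|1-\lambda|)\phi(y^k)
\]
for $\lambda\in(0,2)$. So asymmetry of the Bregman distance does not by itself force
failure. Our examples use both many blocks and a skew-symmetric part in $T$.
\end{remark}

Let $T_\rho:=(\rho\nabla\phi^*+T^{-1})^{-1}$ be the Bregman--Yosida regularization of
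$T$. The operator $T$ is \emph{maximal $\rho$-cohypomonotone relative to $\nabla\phi$} if
and only if $T_\rho$ is maximal monotone; see \cite{OI} and \cite[Proposition 3.8]{LP}.

\begin{corollary}[cohypomonotone inclusions]\label{cor:cohypo}
Let $h$ be a nonquadratic scalar kernel, $\rho\in[0,1)$ and $\lambda>0$. The following
are equivalent:
\begin{enumerate}
\item For every $n$, every coercive $T$ that is maximal $\rho$-cohypomonotone relative to
$\nabla\phi_n$, and every $x^0$, the iterates of \eqref{eq:alg} with $\phi=\phi_n$ are
bounded and have all their limit points in $\zer T$.
\item $\lambda\le(1+\alpha(h))(1-\rho)$.
\end{enumerate}
For the unrelaxed method this condition reads $\rho\le\alpha(h)/(1+\alpha(h))$.
\end{corollary}
\begin{proof}
The graph of $T_\rho$ is the image of the graph of $T$ under the bijection
$(z,v)\mapsto(z+\rho\nabla\phi^*(v),v)$. This bijection preserves zeros and coercivity.
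Hence $T\mapsto T_\rho$ maps the class in (i) onto the class of coercive maximal monotone
operators. Furthermore, $v\in T(x-\nabla\phi^*(v))$ if and only if
$v\in T_\rho(x-(1-\rho)\nabla\phi^*(v))$. So $\{x^k\}$ is also the sequence generated for
$T_\rho$ with relaxation parameter $\lambda/(1-\rho)$ and with the kernel whose conjugate
is $(1-\rho)h^*$. That kernel has symmetry coefficient $\alpha(h)$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
\subsection{Descent in the dual space}
We abbreviate $D=D_{\phi^*}$ and $\alpha=\alpha(\phi)$, and set
\[
G(u,w):=D(u,w)-\alpha D(w,u),\qquad E_k:=\phi^*(v^k),\qquad
\mu_k:=\langle z^{k+1}-z^k,v^{k+1}-v^k\rangle.
\]
All three quantities are nonnegative. The following identity extends the one behind
\cite[Lemma 4.14]{LP} to arbitrary $\lambda$ and arbitrary pairs of iterates.

\begin{lemma}\label{lem:identity}
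Let $s<t$, and put $c_s=\lambda-1$, $c_t=1$ and $c_r=\lambda$ for $s<r<t$. Then
\begin{equation}\label{eq:long}
\langle z^t-z^s,v^t-v^s\rangle=\lambda(t-s)(E_s-E_t)
+\sum_{r=s}^tc_r\big(D(v^t,v^r)-D(v^s,v^r)\big).
\end{equation}
In particular,
\begin{equation}\label{eq:energy}
\lambda(E_k-E_{k+1})=\mu_k+G(v^k,v^{k+1})+(1+\alpha-\lambda)D(v^{k+1},v^k).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:alg}, $z^t-z^s=-\sum_rc_ry^r$, and $\sum_rc_r=\lambda(t-s)$. By the
definition of $D$,
$-\langle y^r,v^t-v^s\rangle=E_s-E_t+D(v^t,v^r)-D(v^s,v^r)$. This gives \eqref{eq:long}.
The case $(s,t)=(k,k+1)$ is \eqref{eq:energy}.
\end{proof}

The next lemma combines LaSalle's invariance argument with the observation in
\cite[Proposition 4.18]{LP} that dual iterates cannot have a nonzero limit.

\begin{lemma}\label{lem:lasalle}
Suppose that $\zer T\ne\emptyset$ and that $\{E_k\}$ converges. Suppose also that,
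whenever \eqref{eq:alg} is restarted at a limit point of $\{x^k\}$, the resulting dual
sequence converges. Then every limit point of $\{x^k\}$ is a zero of $T$, and $v^k\to0$
if there is a limit point. If $T$ is coercive, then $\{x^k\}$ is bounded.
\end{lemma}
\begin{proof}
Let $x^{k_j}\to\bar x^0$, and let $\bar z^m,\bar v^m$ be the iterates started at
$\bar x^0$. By continuity $\bar v^m=\lim_jv^{k_j+m}$, so
$\phi^*(\bar v^m)=\lim_kE_k$ for every $m$. Let $v=\lim_m\bar v^m$. Then
$\bar z^m/m\to-\lambda\nabla\phi^*(v)$. For $x^\star\in\zer T$ we have
$\langle\bar z^m-x^\star,\bar v^m\rangle\ge0$. Dividing by $m$ and passing to the limit
gives $\langle\nabla\phi^*(v),v\rangle\le0$, hence $v=0$. Thus $E_k\to0$, $v^k\to0$ and
$V(\bar x^0)=0$. Finally, $\{v^k\}$ is bounded because $\{E_k\}$ is. If $T$ is coercive,
then $\{z^k\}$ is bounded, and so is $\{x^k\}$.
\end{proof}

\subsection{The critical parameter}
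When $\lambda=1+\alpha$, the right-hand side of \eqref{eq:energy} may vanish although
$v^{k+1}\ne v^k$. For a scalar kernel, such steps cannot sustain an oscillation.

\begin{lemma}\label{lem:endpoint}
Let $\phi=h$ be a scalar kernel with $\alpha<1$. Then every bounded real sequence
$\{u_k\}$ with $G(u_k,u_{k+1})=0$ for all $k$ converges.
\end{lemma}
\begin{proof}
If $\alpha=0$ the sequence is constant, so let $\alpha>0$. With $\psi=h^*$,
\[
G(u,w)=(1+\alpha)\big(\psi(u)-\psi(w)\big)+\big(\psi'(w)+\alpha\psi'(u)\big)(w-u).
\]
We first compare the two sides of a point $w$. The function
$q(t)=D(w+\alpha t,w)-D(w-t,w)$ satisfies
$(1+\alpha)(q(t)-tq'(t))=G(w+\alpha t,w-t)\ge0$. So $q(t)/t$ is nonincreasing on each
open half-line, and it tends to $0$ as $t\to0$. Consequently
\begin{equation}\label{eq:sides}
D(w+\alpha t,w)\le D(w-t,w)\qquad\text{for all }w,t\in\bR.
\end{equation}

Now let $G(u,w)=0$ with $u\ne w$. Put $s=(\psi'(w)-\psi'(u))/(w-u)>0$ and
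$e=\sign(w-u)$. Since $\psi'$ is continuous, as $t\to0$,
\begin{equation}\label{eq:firstorder}
\begin{aligned}
0\le G(u,w+t)&=(w-u)\big[\psi'(w+t)-\psi'(w)-\alpha st\big]+o(t),\\
0\le G(u+t,w)&=(w-u)\big[\alpha(\psi'(u+t)-\psi'(u))-st\big]+o(t).
\end{aligned}
\end{equation}
Take $t=-e\tau$ in the first line and $t=e\tau$ in the second, and integrate in
$\tau>0$. As $\tau\downarrow0$ we obtain
\begin{equation}\label{eq:curv}
D(w-e\tau,w)\le\tfrac{\alpha s}{2}\tau^2+o(\tau^2),\qquad
D(u+e\tau,u)\ge\tfrac{s}{2\alpha}\tau^2+o(\tau^2).
\end{equation}

An eventually constant sequence converges. Otherwise we delete repetitions and assume
$u_{k+1}\ne u_k$ for all $k$. Let $s_k,e_k$ belong to the pair $(u_k,u_{k+1})$. At the
point $u_{k+1}$, use the first bound in \eqref{eq:curv} for the incoming step and the
second for the outgoing step. If $e_{k+1}=-e_k$, they give $s_{k+1}\le\alpha^2s_k$. If
$e_{k+1}=e_k$, they give $s_{k+1}\le s_k$ by \eqref{eq:sides} with $t=e_k\tau$.

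Split the steps into maximal runs of constant sign, numbered $j=0,1,\dots$. The variation
of $\psi'(u_k)$ along run $j$ is at most $2\alpha^{2j}s_0\sup_k|u_k|$. These bounds are
summable, so $\{\psi'(u_k)\}$ converges, and hence so does $\{u_k\}$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $T$ be maximal monotone with $\zer T\ne\emptyset$. Assume either that
$0<\lambda<1+\alpha(\phi)$, or that $\phi=\phi_n$ for a nonquadratic scalar kernel $h$
and $\lambda=1+\alpha(h)$. Then the following hold:
\begin{enumerate}
\item $\{\phi^*(v^k)\}$ is nonincreasing.
\item If $\{x^k\}$ has a limit point, then $v^k\to0$ and all limit points lie in
$\zer T$.
\item If $T$ is coercive, then $\{x^k\}$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
The three terms on the right of \eqref{eq:energy} are nonnegative, which proves (i).
Restart the algorithm at a limit point and denote the dual iterates by $\bar v^m$. As in
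the proof of Lemma~\ref{lem:lasalle}, $\phi^*(\bar v^m)$ is constant. So $\{\bar v^m\}$
is bounded and all three terms vanish along it. If $\lambda<1+\alpha$, then
$\{\bar v^m\}$ is constant. In the other case $G$ is a sum of nonnegative coordinate
terms, so every coordinate of $\bar v^m$ converges by Lemma~\ref{lem:endpoint}. Now
Lemma~\ref{lem:lasalle} yields (ii) and (iii).
\end{proof}

\section{Periodic orbits beyond the threshold}\label{sec:cycles}
In this section and the next, $1<\lambda<2$ and
\[
\kappa:=\frac{2-\lambda}{\lambda}\in(0,1).
\]

\subsection{Rapidly growing kernels in the plane}
We begin with a case in which the planar rotation field of \cite[Example 4.6]{LP} already
suffices. Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

\begin{proposition}\label{prop:plane}
Let $h$ be an even scalar kernel such that $h'(tR)/h'(R)\to0$ as $R\to\infty$ for every
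$t\in(0,1)$. For every $\lambda\in(1,2)$ there is $\tau>0$ such that \eqref{eq:alg}, with
$\phi=\phi_2$ and $T=\tau J$, has an orbit of period four. In particular $\alpha(h)=0$.
\end{proposition}
\begin{proof}
For $y=(R,tR)$ and $v=\nabla\phi(y)$,
\[
-\frac{\langle Jy,v\rangle}{\langle y,v\rangle}=\frac{th'(R)-h'(tR)}{h'(R)+th'(tR)}.
\]
This ratio vanishes at $t=0$, and for fixed $t\in(\kappa,1)$ it tends to $t$ as
$R\to\infty$. By continuity it equals $\kappa$ for some $y\ne0$. Then
$v=c(\id-\kappa J)y$ with $c>0$. Put $x^0=\frac\lambda2(\id-J)y$ and $\tau=2c/\lambda$.
The point $z^0=x^0-y=-\frac\lambda2(\kappa\id+J)y$ satisfies $\tau Jz^0=v$. Hence
$x^1=x^0-\lambda y=-Jx^0$. Both $T$ and $\nabla\phi$ commute with $J$, so
$x^k=(-J)^kx^0$. The last assertion follows from Theorem~\ref{thm:conv}.
\end{proof}

The hypothesis holds for $h(x)=\cosh x-1$ and for $h(x)=e^{|x|}-|x|-1$. The rest of the
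section treats an arbitrary kernel $h$ on $\bR^d$.

\subsection{Reduction to periodic sequences in one block}
We let the blocks carry all time shifts of a few periodic sequences, so that inner
products become sums over time. Cycles generated by a cyclic shift were used for the
heavy-ball method in \cite{GTD}.

Let $v=(v_k)_{k\in\bZ}$ be a periodic sequence in $\bR^d$ and $y_k=\nabla h^*(v_k)$. With
sums over $k$ running through one period, define
\begin{gather*}
a_j(v):=\sum_k\big(\langle y_{k+j},v_k\rangle-\langle y_k,v_{k+j}\rangle\big),\qquad
b_j(v):=\sum_k\langle y_{k+j}-y_k,v_{k+j}-v_k\rangle,\\
U_m(v):=\sum_{j=1}^ma_j(v)\quad(m\ge0),\qquad
Q_m(v):=U_{m-1}(v)+U_m(v)-\kappa b_m(v)\quad(m\ge1).
\end{gather*}
We call $v$ \emph{balanced} if $\sum_ky_k=0$. In that case the sequences defined by
$x_0=0$, $x_{k+1}=x_k-\lambda y_k$ and $z_k=x_k-y_k$ have the same period as $v$.

\begin{lemma}\label{lem:lag}
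If $v$ is balanced, then
$\sum_k\langle z_{k+m}-z_k,v_{k+m}-v_k\rangle=\frac\lambda2Q_m(v)$ for all $m\ge1$.
\end{lemma}
\begin{proof}
Let $e_0=e_m=1$ and $e_i=2$ for $0<i<m$. Then
\[
z_{k+m}-z_k=-\frac\lambda2\Big(\sum_{i=0}^me_iy_{k+i}+\kappa(y_{k+m}-y_k)\Big).
\]
With $r_i=\sum_k\langle y_{k+i},v_k\rangle$ we have
$-\sum_k\langle y_{k+i},v_{k+m}-v_k\rangle=r_i-r_{i-m}$ and $a_i=r_i-r_{-i}$. Since
$e_i=e_{m-i}$, it follows that $\sum_ie_i(r_i-r_{i-m})=\sum_ie_ia_i=U_{m-1}+U_m$.
\end{proof}

\subsection{A sawtooth sequence}
Identity \eqref{eq:energy} suggests how to sustain a cycle. A block should jump from $u$
to $w$, where $D_{h^*}(u,w)/D_{h^*}(w,u)$ is close to $\alpha(h)$, and then return in
many small steps, which dissipate little. To control all lags we need the right pair
$(u,w)$. For $u\ne w$ put
\begin{gather*}
\sigma:=\langle\nabla h^*(w)-\nabla h^*(u),w-u\rangle>0,\qquad
\gamma(t):=\tfrac1\sigma\langle\nabla h^*(u+t(w-u))-\nabla h^*(u),w-u\rangle,\\
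\beta:=2\int_0^1(\gamma(t)-t)\,dt
=\frac{D_{h^*}(w,u)-D_{h^*}(u,w)}{D_{h^*}(w,u)+D_{h^*}(u,w)}.
\end{gather*}
The function $\gamma$ increases continuously from $0$ to $1$ on $[0,1]$. The supremum of
$\beta$ over all pairs is $(1-\alpha(h))/(1+\alpha(h))$, which exceeds $\kappa$ exactly
when $\lambda>1+\alpha(h)$. We call the pair \emph{one-sided} if $\gamma(t)\ge t$ on
$[0,1]$.

\begin{lemma}\label{lem:onesided}
For every pair with $\beta>0$ there is a one-sided pair whose value of $\beta$ is at
least as large.
\end{lemma}
\begin{proof}
Let $I=(t_0,t_1)$ be a component of $\{t\in(0,1):\gamma(t)>t\}$. Then $\gamma$ fixes
$t_0$ and $t_1$. The pair $(u+t_0(w-u),\,u+t_1(w-u))$ has the profile
$t\mapsto(\gamma(t_0+t|I|)-t_0)/|I|$. So it is one-sided, with value
$\beta_I=2|I|^{-2}\int_I(\gamma(t)-t)\,dt$. We have $\beta\le\sum_I|I|^2\beta_I$ and
$\sum_I|I|^2\le1$. Hence $\beta_I\ge\beta$ for some $I$.
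\end{proof}

Fix a one-sided pair with $\epsilon:=\beta-\kappa>0$, and note that $\epsilon<\beta<1$.
For an integer $K$, let $P=3K+1$ and define $P$-periodic sequences by
\begin{equation}\label{eq:saw}
v_k=u+t_k(w-u),\qquad
t_k=\begin{cases}1,&-K\le k\le0,\\ 1-k/K,&0\le k\le K,\\ 0,&K\le k\le2K.\end{cases}
\end{equation}
Below, $a_j,b_j,U_m,Q_m$ without an argument refer to this sequence.

\begin{lemma}\label{lem:saw}
Let $K\ge\max\{4/\epsilon,20/\beta\}$. Then the following hold:
\begin{enumerate}
\item $U_m\ge0$ for all $m\ge0$, and $U_m\ge\sigma\beta K^2/8$ if
$(m\bmod P)\in[K,2K]$.
\item $Q_m\ge0$ for all $m\ge1$, and $Q_m\ge\sigma\epsilon m/2$ if $1\le m\le2K$.
\end{enumerate}
\end{lemma}
\begin{proof}
``(i)'': We have $a_j=\sum_k\langle y_k,v_{k-j}-v_{k+j}\rangle$. Both
$\sum_k(t_{k-j}-t_{k+j})$ and $\sum_kt_k(t_{k-j}-t_{k+j})$ vanish, and $\gamma$ fixes $0$
and $1$. Therefore
\begin{equation}\label{eq:aj}
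a_j=\sigma\sum_{k=1}^{K-1}\big(\gamma(t_k)-t_k\big)(t_{k-j}-t_{k+j}),
\end{equation}
where the first factor in each term is nonnegative. For $j=1$ the second factor is $2/K$.
Since $\int_0^1\gamma\le\frac1K\sum_{i=1}^K\gamma(i/K)$, we get
\begin{equation}\label{eq:a1}
a_1\ge\sigma(\beta-1/K)\ge\sigma\beta/2.
\end{equation}
For $1\le j\le K$ the second factor equals
$(\min\{j,k\}+\min\{j,K-k\})/K$, which is at least $\max\{2,j\}/K$. Thus
\begin{equation}\label{eq:ajlower}
a_j\ge\max\{1,j/2\}\,a_1\qquad(1\le j\le K).
\end{equation}
Next let $K<j\le P/2$ and $0<k<K$. If $k-j\ge-K$, then $t_{k-j}=1$. Otherwise
$K<k+j\le k-j+P\le2K$, so $t_{k+j}=0$. In both cases the second factor in \eqref{eq:aj}
is nonnegative, so $a_j\ge0$.

The sequence $a_j$ is $P$-periodic with $a_{P-j}=-a_j$. Hence $U_m$ is $P$-periodic and
$U_{3K-m}=U_m$ for $0\le m\le3K$. It follows that $U_m\ge0$ for all $m$, and that
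$U_m\ge U_K\ge a_1K^2/4\ge\sigma\beta K^2/8$ for $K\le m\le2K$.

``(ii)'': We have
$b_m=\sigma\sum_{k=-K}^{2K}(\gamma(t_k)-\gamma(t_{k+m}))(t_k-t_{k+m})$, and every term of
the sum lies in $[0,1]$. Let $m\le K$. The terms with $k>2K-m$ contribute at most $m$. In
the other terms $0\le t_k-t_{k+m}\le m/K$, and the first factors are nonnegative with sum
at most $m$. Therefore
\[
b_m\le\sigma\big(m+m^2/K\big)\le\sigma(2m-1)(1+1/K),
\]
where the second inequality is equivalent to $(m-1)^2\le K(m-1)$. By \eqref{eq:a1} and
\eqref{eq:ajlower},
\[
Q_m\ge(2m-1)\big(a_1-\kappa\sigma(1+1/K)\big)\ge(2m-1)\sigma(\epsilon-2/K)
\ge\sigma\epsilon m/2.
\]
For $K<m\le2K$, part (i) and $b_m\le\sigma P\le4\sigma K$ give
$Q_m\ge\sigma K(\beta K/4-4)\ge\sigma K\ge\sigma\epsilon m/2$. Finally, $Q_m$ is
$P$-periodic, $Q_P=0$, and $Q_{P-m}=Q_m$ for $0<m<P$. So $Q_m\ge0$ for all $m\ge1$.
\end{proof}

\subsection{Closing the primal orbit}
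The sawtooth need not be balanced, so its primal sequence may drift. We repeat it many
times and then cancel the drift with a constant piece. Summing over all phases of the
sawtooth makes the effect of this modification explicit.

\begin{proposition}\label{prop:cycle}
Let $h$ be a kernel and $1+\alpha(h)<\lambda<2$. There are integers $n$ and $N\ge2$, an
orthogonal map $\Pi$ of $(\bR^d)^n$ with $\Pi^N=\id$, and sequences $x^k=\Pi^kx^0$,
$z^k=\Pi^kz^0$, $v^k=\Pi^kv^0$ such that
\begin{gather}
v^k=\nabla\phi_n(x^k-z^k),\qquad x^{k+1}=x^k+\lambda(z^k-x^k),\label{eq:cycle}\\
\langle z^k-z^j,v^k-v^j\rangle>0\qquad\text{whenever }k\not\equiv j\pmod N.
\label{eq:strict}
\end{gather}
Given a one-sided pair $(u,w)$ with $\beta>\kappa$, one can achieve
$n\le C(\beta-\kappa)^{-3}$, where $C$ depends only on $h$, $u$ and $w$.
\end{proposition}
\begin{proof}
A one-sided pair with $\epsilon=\beta-\kappa>0$ exists by Lemma~\ref{lem:onesided}. For
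the sequence \eqref{eq:saw}, put
\[
\bar y=\frac1P\sum_{k=0}^{P-1}y_k,\qquad c=\nabla h(-\bar y),\qquad
\Gamma=\frac1P\sum_{k=0}^{P-1}\langle y_k+\bar y,v_k-c\rangle.
\]
All $v_k$ lie in the segment $[u,w]$. Hence $|\Gamma|\le\Gamma_0$ for a constant
$\Gamma_0$ that depends only on $h,u,w$. Let $K$ and $R$ be the least integers with
\begin{equation}\label{eq:KR}
K>\max\Big\{\frac4\epsilon,\frac{20}\beta,\frac{160\,\Gamma_0}{\sigma\beta}\Big\},
\qquad R>1+\frac{4\Gamma_0}{\sigma\epsilon}.
\end{equation}
Set $L=RP$ and $N=2L$. For $\ell=0,\dots,P-1$, define an $N$-periodic sequence by
\[
v^{(\ell)}_k=v_{k+\ell}\quad(0\le k<L),\qquad v^{(\ell)}_k=c\quad(L\le k<2L).
\]
Each of these is balanced, since $\nabla h^*(c)=-\bar y$.

Let $1\le j\le L$, and sort the index pairs $(k,k+j)$ modulo $N$ into three classes.
Pairs inside the second half contribute nothing to $a_j(v^{(\ell)})$ or
$b_j(v^{(\ell)})$. Each of the $L-j$ pairs inside the first half contributes $a_j$ and
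$b_j$, respectively, after summation over $\ell$. Of the remaining pairs, $j$ lead from
the first half to the second and $j$ lead back. After summation over $\ell$, their
contributions to the first quantity cancel, and each contributes $P\Gamma$ to the second.
Thus
\[
\sum_\ell a_j(v^{(\ell)})=(L-j)a_j,\qquad
\sum_\ell b_j(v^{(\ell)})=(L-j)b_j+2jP\Gamma.
\]
Summation by parts gives $\sum_{j=1}^m(L-j)a_j=(L-m)U_m+\sum_{i=0}^{m-1}U_i$.
Consequently
\begin{equation}\label{eq:window}
\sum_\ell Q_m(v^{(\ell)})=(L-m)Q_m+2\sum_{i=0}^{m-1}U_i-2\kappa mP\Gamma
\qquad(1\le m\le L).
\end{equation}

We claim that \eqref{eq:window} is positive. By Lemma~\ref{lem:saw} the first two terms
are nonnegative, so it suffices that one of them exceeds $2mP\Gamma_0$. If $m\le2K$, the
first term is at least $(R-1)P\sigma\epsilon m/2>2mP\Gamma_0$. If $m>2K$, let $r\ge1$ be
the largest integer with $(r-1)P+2K<m$. Then $m\le rP+2K\le r(5K+1)$, and at least
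$r(K+1)\ge m/5$ indices $i\in[0,m)$ have $(i\bmod P)\in[K,2K]$. So the second term is at
least $m\sigma\beta K^2/20>8mK\Gamma_0\ge2mP\Gamma_0$. This proves the claim.

Take $n=PN$ blocks, indexed by $(\ell,i)$ with $0\le\ell<P$ and $i\in\bZ/N\bZ$. Let
$x^{(\ell)}$ and $z^{(\ell)}$ be the primal sequences of $v^{(\ell)}$, and set
\[
x^k=\big(x^{(\ell)}_{i+k}\big)_{\ell,i},\qquad
z^k=\big(z^{(\ell)}_{i+k}\big)_{\ell,i},\qquad
v^k=\big(v^{(\ell)}_{i+k}\big)_{\ell,i}.
\]
Let $\Pi$ be the shift in $i$. Then \eqref{eq:cycle} holds block by block. By
Lemma~\ref{lem:lag}, the inner product in \eqref{eq:strict} is $\lambda/2$ times
\eqref{eq:window}, where $m\in[1,L]$ is the cyclic distance between $j$ and $k$. Finally,
$n=2RP^2$, and $K,R=O(1/\epsilon)$ by \eqref{eq:KR}.
\end{proof}

\section{Application: Anisotropic proximal augmented Lagrangian}\label{sec:alm}
Consider the convex program and its saddle-point operator
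\begin{equation}\label{eq:program}
\min_{x_1}f(x_1)+g(Ax_1),\qquad
T(x_1,x_2)=\big(\partial f(x_1)+A^\top x_2\big)\times\big(\partial g^*(x_2)-Ax_1\big).
\end{equation}
Here $f$ and $g$ are proper, lower semicontinuous and convex, so $T$ is maximal monotone.
For a prox-function that separates $x_1$ from the multiplier $x_2$, the map
$x^k\mapsto z^k$ is one step of the anisotropic proximal ALM \cite[Section 5]{LP}. Thus
\eqref{eq:alg} is that method with both variables relaxed. The shift symmetry of our
cycle allows us to interpolate it by an operator of this special form.

\begin{lemma}\label{lem:skew}
In the setting of Proposition~\ref{prop:cycle}, there is a skew-symmetric matrix $B$ such
that the vectors $\xi^k:=v^k-Bz^k$ satisfy $\langle\xi^k,z^j-z^k\rangle<0$ whenever
$j\not\equiv k\pmod N$.
\end{lemma}
\begin{proof}
Complexify the space, with an inner product that is linear in its first argument. Write
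$z^0=\sum_\omega z_\omega$ and $v^0=\sum_\omega v_\omega$ along the mutually orthogonal
eigenspaces of $\Pi$. On the eigenspace of $\omega$, let $B$ be multiplication by
$\mathrm i\theta_\omega$, where
$\theta_\omega=\operatorname{Im}\langle v_\omega,z_\omega\rangle/\|z_\omega\|^2$, and
$\theta_\omega=0$ if $z_\omega=0$. Since $\theta_{\bar\omega}=-\theta_\omega$, the map
$B$ is real. It is skew-symmetric and commutes with $\Pi$. Therefore
\[
\langle\xi^k,z^j\rangle
=\sum_\omega\omega^{k-j}\operatorname{Re}\langle v_\omega,z_\omega\rangle.
\]
The left side is real, so conjugation shows that it is symmetric in $j$ and $k$. For
$j=k$ it does not depend on $k$. Hence
\[
2\langle\xi^k,z^k-z^j\rangle=\langle\xi^k-\xi^j,z^k-z^j\rangle
=\langle v^k-v^j,z^k-z^j\rangle>0.\qedhere
\]
\end{proof}

\begin{theorem}[failure of the over-relaxed proximal ALM]\label{thm:alm}
Let $h$ be a kernel, let $1+\alpha(h)<\lambda<2$, and let $n$ be as in
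Proposition~\ref{prop:cycle}. Each of the following two classes contains a program
\eqref{eq:program} with $x_1,x_2\in(\bR^d)^n$ for which \eqref{eq:alg}, with
$\phi=\phi_{2n}$, leaves invariant a compact set $\Omega$ that has nonempty interior and
is disjoint from $\zer T$:
\begin{enumerate}
\item $f$ and $g^*$ are polyhedral with compact domain. Here, moreover, every orbit that
starts in $\Omega$ converges to a nonconstant periodic orbit with linear rate
$\lambda-1$.
\item $f$ and $g$ are $C^\infty$ and strongly convex with Lipschitz gradients.
\end{enumerate}
In both cases $T$ is coercive.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:skew}, for sufficiently small $\varepsilon>0$ the polyhedral function
\[
F(z)=\max_{0\le k<N}\big\{\langle\xi^k,z-z^k\rangle+\varepsilon\|z-z^k\|_1\big\}
\]
vanishes at every $z^k$. Let $\delta\ge0$, and let $f$ be any proper, lower
semicontinuous, convex function with
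\begin{equation}\label{eq:f}
f\ge F,\qquad f(z^k)\le\delta\quad\text{for all }k.
\end{equation}
Choose $g=f^*$ and $A=-B$. Then $T=\partial\hat f+\hat B$, where
$\hat f(x_1,x_2)=f(x_1)+f(x_2)$ and $\hat B(x_1,x_2)=(Bx_2,Bx_1)$ is skew-symmetric.
Write $\hat x^k=(x^k,x^k)$, and similarly for the other sequences, so that
$\hat v^k=\hat\xi^k+\hat B\hat z^k$. For $(z,v)\in\gph T$, the subgradient inequality and
\eqref{eq:f} give
\begin{equation}\label{eq:sharp}
\langle v-\hat v^k,z-\hat z^k\rangle
\ge\hat f(z)-\hat f(\hat z^k)-\langle\hat\xi^k,z-\hat z^k\rangle
\ge\varepsilon\|z-\hat z^k\|-2\delta.
\end{equation}

The vectors $v^k=\Pi^kv^0$ are nonzero by \eqref{eq:strict}, so $\hat x^k\ne\hat z^k$.
Choose $r>0$, independently of $f$ and $\delta$, such that for all $k$
\[
3r\le\|\hat x^k-\hat z^k\|,\qquad
\|x-\hat x^k\|\le r\ \Rightarrow\ \|\nabla\phi(x-\hat z^k)-\hat v^k\|\le\varepsilon/2.
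\]
Let $\Omega$ be the union of the closed balls of radius $r$ around the points $\hat x^k$,
and assume $\delta\le\kappa\varepsilon r/4$. Take $x$ with $\|x-\hat x^k\|\le r$, and let
$z$, $v=\nabla\phi(x-z)$ and $x^+$ result from one step of \eqref{eq:alg} at $x$.
Monotonicity of $\nabla\phi$ gives
$\langle v-\nabla\phi(x-\hat z^k),z-\hat z^k\rangle\le0$. So the left side of
\eqref{eq:sharp} is at most $\frac\varepsilon2\|z-\hat z^k\|$, and
$\|z-\hat z^k\|\le4\delta/\varepsilon\le\kappa r$. It follows that
\begin{equation}\label{eq:trap}
\|x^+-\hat x^{k+1}\|\le(\lambda-1)\|x-\hat x^k\|+4\lambda\delta/\varepsilon
\le(\lambda-1)r+\lambda\kappa r=r.
\end{equation}
Thus $\Omega$ is invariant. Also $\|x-z\|\ge3r-2r>0$, so $x\notin\zer T$.

``(i)'': Let $f$ be the sum of $F$ and the indicator function of a box containing all
$z^k$. Then \eqref{eq:f} holds with $\delta=0$, and the first inequality in
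\eqref{eq:trap} gives the rate. The domain of $T$ is bounded, so $T$ is coercive.

``(ii)'': Write $F$ as the maximum of finitely many affine functions $l_i$, and let
\[
f(z)=\tau\log\sum_i\exp\big(l_i(z)/\tau\big)+\tfrac\tau2\|z\|^2.
\]
For small $\tau>0$, \eqref{eq:f} holds with $\delta=\kappa\varepsilon r/4$. The function
$f$ is $C^\infty$, and its Hessian lies between two positive multiples of the identity.
The same is then true of $g=f^*$. The operator $T$ is strongly monotone, hence coercive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A coercive maximal monotone operator has a zero, so (i) and (iii) follow from
Theorem~\ref{thm:conv}. In (ii), the case $\lambda\ge2$ was settled in
Section~\ref{sec:alg}. For $\lambda<2$, Theorem~\ref{thm:alm} provides a counterexample
with some number of blocks. It extends to any larger number by letting $T$ act as the
identity on the additional blocks.
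\end{proof}

\section{Dependence on the dimension for power kernels}\label{sec:dim}
For the kernels of Proposition~\ref{prop:plane}, the threshold is reached in dimension
two. We now show that for power kernels it is not reached in any fixed dimension.
Throughout this section $p\in(1,\infty)\setminus\{2\}$, $\frac1p+\frac1q=1$,
$h=\frac1p|\cdot|^p$ and $\alpha=\alpha(h)$. All constants depend on $p$ only, and $C$ may
change from line to line.

\begin{theorem}\label{thm:dim}
There are constants $c,C,\nu>0$ such that the following hold for every $n$ and
$\phi=\frac1p\|\cdot\|_p^p$ on $\bR^n$:
\begin{enumerate}
\item Every positive $\lambda\le1+\alpha+cn^{-\nu}$ is admissible.
\item No $\lambda\ge1+\alpha+Cn^{-1/3}$ is admissible.
\end{enumerate}
\end{theorem}

The proof of (i) sets two facts against each other. A coordinate can move with little
dissipation only by jumps that change its magnitude geometrically, always in the same
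direction. This concentrates the motion in few time steps. Monotonicity between distant
iterates, however, forces the motion to be spread over time. The next lemma makes the
first fact precise. Let $\chi(u)=\sign(u)|u|^{q/2}$.

\begin{lemma}\label{lem:power}
We have $0<\alpha<1$, and the infimum in \eqref{eq:alpha} is attained. Moreover, there
are constants $C>0$ and $b\in\bR$ such that, for all $u,w\in\bR$ and
$\Delta=|\chi(w)-\chi(u)|$:
\begin{enumerate}
\item $C^{-1}\Delta^2\le D(u,w)\le C\Delta^2$.
\item $\Delta\le C\sqrt{G(u,w)}$ or $|\chi(u)|+|\chi(w)|\le C\Delta$.
\item $\Delta\le b\big(|\chi(w)|-|\chi(u)|\big)+C\sqrt{G(u,w)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By homogeneity it suffices to work on the compact curve
$\Sigma=\{|\chi(u)|+|\chi(w)|=1\}$. Away from $0$, the functions $\psi=h^*$ and $\chi$
are smooth with $\psi''>0$ and $\chi'>0$. So at the two diagonal points of $\Sigma$, the
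quotients $D(u,w)/\Delta^2$ and $D(w,u)/\Delta^2$ have a common positive limit. Both
quotients therefore extend to positive continuous functions on $\Sigma$. This proves (i)
and $\alpha>0$. Since $h$ is not quadratic, $\alpha<1$, and the infimum is attained off
the diagonal. The continuous function $G/\Delta^2$ on $\Sigma$ is bounded away from zero
near the diagonal, and $\Delta$ is bounded away from zero elsewhere. This proves (ii).

Let $Z\subset\Sigma$ be the zero set of $G/\Delta^2$. It is compact and misses the
diagonal. For $(u,w)\in Z$, the inequalities \eqref{eq:firstorder} hold for both signs of
$t$. As $t\to0$, the quotient $\psi'(t)/t$ tends to $0$ or to $\infty$, so they exclude
$u=0$ and $w=0$. They then give $\psi''(w)=\alpha s$ and $\psi''(u)=s/\alpha$, that is,
$|w/u|^{q-2}=\alpha^2<1$. Hence $(|\chi(w)|-|\chi(u)|)/\Delta$ has one strict sign on
$Z$. We can thus choose $b$ with $b(|\chi(w)|-|\chi(u)|)\ge\Delta$ on an open
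neighborhood of $Z$ in $\Sigma$. Outside this neighborhood,
$C\sqrt G\ge(1+|b|)\Delta$ for a suitable $C$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Put $\eta=\lambda-1-\alpha$. By Theorem~\ref{thm:main} and the example $T=N_{\{0\}}$, it
suffices to consider $\eta>0$ and $\lambda<2$, provided that we take $c<1-\alpha$.

``(ii)'': By Lemmas~\ref{lem:power} and~\ref{lem:onesided}, there is a one-sided pair
with $\beta=(1-\alpha)/(1+\alpha)$. For this fixed pair,
$\beta-\kappa=2\eta/(\lambda(1+\alpha))\ge\eta/2$. Proposition~\ref{prop:cycle} and
Theorem~\ref{thm:alm} give a counterexample in a dimension at most $C\eta^{-3}$, and
hence in all larger dimensions.

``(i)'': Consider a run of \eqref{eq:alg} for a coercive maximal monotone $T$. Let
$\zeta^k=(\chi(v^k_i))_{i=1}^n$ and
\[
\delta_k=\|\zeta^{k+1}-\zeta^k\|^2,\qquad S(s,t)=\sum_{k=s}^{t-1}\delta_k,\qquad
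H(s,t)=\sum_{k=s}^{t-1}\big(\mu_k+G(v^k,v^{k+1})\big).
\]
By \eqref{eq:energy} and Lemma~\ref{lem:power}(i),
\begin{equation}\label{eq:H}
\lambda(E_s-E_t)\le H(s,t)\le\lambda(E_s-E_t)+C\eta S(s,t).
\end{equation}

\emph{Step 1: the motion is concentrated.} Fix $s<t$ and a coordinate $i$. Let
$\Delta_k=|\zeta_i^{k+1}-\zeta_i^k|$ and
$g_i=\sum_{k=s}^{t-1}\sqrt{G(v_i^k,v_i^{k+1})}$. Then
\[
\sum_{k=s}^{t-1}\Delta_k\le C|\zeta^t_i-\zeta^s_i|+Cg_i,\qquad
\sum_{k=s}^{t-1}\Delta_k\le C\max_{s\le k<t}\Delta_k+Cg_i.
\]
The first bound follows by summing Lemma~\ref{lem:power}(iii). The second is clear if the
first alternative of Lemma~\ref{lem:power}(ii) holds at every step. Otherwise, let $k_1$
and $k_2$ be the first and last steps in $[s,t)$ at which it fails. Then
$|\zeta_i^{k_1}|+|\zeta_i^{k_2+1}|\le C\max_k\Delta_k$. We sum
Lemma~\ref{lem:power}(iii) over $k_1\le k\le k_2$ and use the first alternative at the
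remaining steps.

Square both bounds and sum over $i$. Since $\sum_ig_i^2\le(t-s)H(s,t)$, we obtain
\begin{align}
S(s,t)&\le C\|\zeta^t-\zeta^s\|^2+C(t-s)H(s,t),\label{eq:S1}\\
\|\zeta^t-\zeta^s\|^2&\le CS(s,t)+C(t-s)H(s,t),\label{eq:S2}\\
S(s,t)&\le Cn\max_{s\le k<t}\delta_k+C(t-s)H(s,t).\label{eq:S3}
\end{align}

\emph{Step 2: the motion is spread out.} The left side of \eqref{eq:long} is nonnegative.
Taking $s=0$ there and using \eqref{eq:H} and $1<\lambda<2$, we get
\[
\sum_{r=0}^tD(v^0,v^r)\le2\sum_{r=0}^tD(v^t,v^r)+tH(0,t).
\]
By Lemma~\ref{lem:power}(i), \eqref{eq:S1} and \eqref{eq:S2}, there is a constant
$\vartheta\in(0,1]$ with
\[
\vartheta\sum_{r=0}^tS(0,r)\le\sum_{r=0}^tS(r,t)+Ct^2H(0,t)\qquad(t\ge1).
\]
Let $Y_t=\frac1{t+1}\sum_{r=0}^tS(0,r)$. Then
$\sum_{r=0}^tS(r,t)=(t+1)(S(0,t)-Y_t)=t(t+1)(Y_t-Y_{t-1})$, so
\[
Y_{t-1}\le(1-\vartheta/t)Y_t+CH(0,t).
\]
Iterate this for $t=2,\dots,m$, and use $Y_1=\delta_0/2$, $Y_m\le S(0,m)$ and
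$\prod_{t=2}^m(1-\vartheta/t)\le Cm^{-\vartheta}$. Since any iterate can serve as the
initial point,
\begin{equation}\label{eq:spread}
\delta_k\le Cm^{-\vartheta}S(k,k+m)+CmH(k,k+m)\qquad(k\ge0,\ m\ge1).
\end{equation}

\emph{Step 3: a Lyapunov sequence.} For a window length $m$, let $S_j=S(jm,(j+1)m)$,
$H_j=H(jm,(j+1)m)$ and $\mathcal E_j=E_{jm}$. By \eqref{eq:H} and
$\|\zeta^k\|^2=qE_k$,
\begin{equation}\label{eq:quasi}
E_{k+1}\le E_k+C\eta\delta_k,\qquad \delta_k\le2q(E_k+E_{k+1}).
\end{equation}
Thus $E_{k+1}\le(1+C\eta)E_k$ for small $\eta$. So there are constants $c_1,C_1>0$ such
that $\eta m\le c_1$ implies $S_j\le C_1m\mathcal E_j$. Inserting \eqref{eq:spread} into
\eqref{eq:S3} gives, for a constant $C_2\ge C_1$,
\[
S_j\le C_2nm^{-\vartheta}(S_j+S_{j+1})+C_2nm(H_j+H_{j+1}).
\]
Fix $m=\lceil(6C_2n)^{1/\vartheta}\rceil$ and put $\Lambda=\lambda C_2nm$. Suppose that
$\eta nm$ is at most a sufficiently small constant. This holds if $\eta\le cn^{-\nu}$
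with $\nu=1+1/\vartheta$ and $c$ small. Then $S_j\le\Lambda\mathcal E_j$, and
\eqref{eq:H} yields
\[
S_j\le\tfrac13(S_j+S_{j+1})+\Lambda(\mathcal E_j-\mathcal E_{j+2}).
\]
Hence $W_j:=3\Lambda(\mathcal E_j+\mathcal E_{j+1})-S_j$ is nonnegative and satisfies
$W_j-W_{j+1}\ge S_j$. Therefore $\sum_k\delta_k<\infty$, and $\{E_k\}$ converges by
\eqref{eq:quasi}. Since $\delta_k\to0$, a run restarted at a limit point has a constant
dual sequence. Lemma~\ref{lem:lasalle} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For prox-functions built from a nonquadratic scalar kernel $h$, the relaxation parameters
that are admissible in every dimension form the interval $(0,1+\alpha(h)]$. This enlarges
the range in \cite{LP} for power kernels and shows that it is optimal for the hyperbolic
and exponential kernels. Beyond the threshold, neither smoothness, strong monotonicity
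nor the structure of a convex program restores the guarantee.

Three questions are not settled here. The exponents in Theorem~\ref{thm:dim} are not
shown to match. The endpoint $\lambda=1+\alpha(h)$ is open for kernels on $\bR^d$ with
$d\ge2$ and $0<\alpha(h)<1$. Finally, our general construction uses many blocks, so it
does not determine the threshold for a prox-function with just two isotropic blocks, such
as the one in the experiments of \cite{LP}.

\end{document}
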